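# Central Limit Theorems and Confidence Intervals for Digital Nets Scrambled by Low-Degree Polynomials

Claude

*Autonomous unpublished manuscript*

Nested uniform scrambling of a net can make a single randomized quasi-Monte Carlo estimate asymptotically normal, but it uses a number of random bits at least proportional to the number $m$ of points. The cheaper linear matrix scramble has the same variance and lacks this property. Both belong to a family in which each digit is flipped by a random polynomial of degree $d$ in the preceding digits. For every $d\ge1$, we determine exactly how many independent randomizations $r$ a central limit theorem requires as $m\to\infty$. We treat base-2 digital nets of fixed dimension and bounded quality parameter, such as Sobol' points, and nonconstant integrands with square-integrable mixed first derivatives. At degree three, one randomization is enough. At degree two, one is enough if the integrand is not additive; otherwise $r\to\infty$ is necessary and sufficient. At degree one, the theorem holds if and only if the root-mean-square error divided by $1/(mr)$ tends to infinity. For nonadditive integrands, every four-wise independent scramble also works with one randomization. After a set-up polynomial in $\log m$ and the number of digits kept, the cubic scramble costs at most three word XORs per coordinate of a point. With any fixed $r\ge2$, it gives an asymptotically exact Student interval at the error rate $m^{-3/2}$, up to a logarithmic factor.

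CCS Concepts: • **Mathematics of computing → Probabilistic algorithms**; **Quadrature**.

Additional Key Words and Phrases: randomized quasi-Monte Carlo, scrambled nets, Reed–Muller codes, limited independence

## 1 INTRODUCTION

Many quantities computed by simulation are integrals over a unit cube. Randomized quasi-Monte Carlo (RQMC) estimates such an integral by averaging the integrand over a randomized set of $m$ evenly spread points, and it repeats the randomization $r$ times to measure the error. With a budget of $n=mr$ evaluations, accuracy calls for large $m$. The usual confidence interval (CI), however, rests on a central limit theorem (CLT), which may fail when $r$ is small.

Two ways of securing a CLT are known. The first is to use Owen's nested uniform scrambling [17]. For it, Loh [10] proves a CLT with $r=1$ for smooth integrands and nets with quality parameter $t=0$; see [2, 9] for related constructions and [19] for a recent survey. This scramble draws at least of order $m$ independent random bits. Hash-based imitations of it [6] are fast, but we know of no limit theorem for them.

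The second way, due to Nakayama and Tuffin [14], is to let $r$ grow with $m$. For scrambled nets and the smooth integrands considered here, their explicit conditions give a CLT when $m=n^c$ with $c<1/2$, and an asymptotically valid CI (AVCI) when $c<1/3$. The root-mean-square error (RMSE) is then at best about $n^{-1}$ and $n^{-5/6}$, respectively, while fixed $r$ would give about $n^{-3/2}$. They also show that any $r\to\infty$ suffices if a standardized moment stays bounded, and they report numerical evidence against this condition for Matoušek's widely used linear matrix scramble [12]. That scramble generally has unbounded kurtosis [23], and for analytic integrands its typical error is far below its standard deviation [21]. Pan [20] obtains valid CIs for it, for a class of infinitely differentiable integrands, by using quantiles instead of a normal approximation.

Normality can thus be paid for with a more complex scramble or with more randomizations, and we ask what the exchange rate is. In base 2 there is a natural measure of complexity. The linear scramble flips each digit by a random affine function of the preceding digits, and nested scrambling uses a random function of unrestricted degree. How many randomizations does a scramble of degree $d$ need?

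We answer this for digital nets of fixed dimension and bounded $t$, and for nonconstant integrands with square-integrable mixed first derivatives. Degree one needs $r$ to be of larger order than $m$ divided by an explicit power of $\ln m$. Degree two needs only $r=1$ unless the integrand is additive, in which case it needs $r\to\infty$ at an arbitrary rate. Degree three always needs only $r=1$. To our knowledge, these are the first single-randomization CLTs for scrambles whose number of random bits is polynomial in the number of digits kept.

The proofs build on two existing ideas. For nonadditive integrands, we combine the invariance principle for multilinear forms [13, 15] with the criterion of Nualart and Peccati [16]. For additive integrands, we need a CLT for weighted sums of the signs of a random cubic polynomial. Dalzell et al. [7] proved convergence of moments when the weights are equal, in work on quantum circuits. Organizing such moments by self-orthogonal codes, as we do, follows ideas in [7, 8]. We give a bound that holds for arbitrary weights.

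Section 2 defines the scrambles and lists our assumptions. Section 3 states the conditions for a CLT, and Section 4 turns them into CIs. Section 5 compares the scrambles under power-law allocations, and Section 6 concludes. All proofs are in Appendix A.

## 2 NOTATION AND FRAMEWORK

We wish to compute $\mu=\int_{[0,1]^s}h(y)\,\mathrm dy$ for a fixed $s\ge1$. We write $\mathbb F_2$ for the field with two elements, $\Rightarrow$ for convergence in distribution, and $\|\cdot\|$ for the $\mathcal L^2$ norm of a function on a cube.

### 2.1 Digital Nets

A digital net with $m=2^k$ points is given by linear forms $\xi_{j,\ell}:\mathbb F_2^k\to\mathbb F_2$, for $1\le j\le s$ and $\ell\ge1$. The $\ell$th binary digit of coordinate $j$ of point $i\in\mathbb F_2^k$ is $\xi_{j,\ell}(i)$. The net is a $(t,k,s)$-net if the forms $\{\xi_{j,\ell}:1\le j\le s,\ \ell\le a_j\}$ are linearly independent whenever $a_1+\dots+a_s\le k-t$.

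### 2.2 Polynomial Scrambles

A *scramble* is a family of independent random functions $P_{j,\ell}:\mathbb F_2^{\ell-1}\to\mathbb F_2$. It maps point $i$ to the point $U_i'$ with digits
$$
y_{j,\ell}(i)=\xi_{j,\ell}(i)+P_{j,\ell}\big(\xi_{j,1}(i),\dots,\xi_{j,\ell-1}(i)\big). \tag{1}
$$
For each $j$ and $\ell$, this acts bijectively on the first $\ell$ digits, so it preserves the equidistribution of the net.

The *degree-$d$ scramble* takes each $P_{j,\ell}$ uniformly among the polynomials of degree at most $d$. The case $d=1$ is the linear matrix scramble with a digital shift, and $d=\infty$ is nested uniform scrambling. We call $d=2$ *quadratic* and $d=3$ *cubic*.

A scramble is *$q$-wise* if the values of each $P_{j,\ell}$ at any $q$ or fewer distinct arguments are independent fair bits. An economical example, based on the construction in [1], is the *trace scramble*. It identifies $\mathbb F_2^{\ell-1}$ with the field of $2^{\ell-1}$ elements and sets $P_{j,\ell}(x)=b_0+\operatorname{Tr}(b_1x+b_3x^3)$, where the bit $b_0$ and the field elements $b_1,b_3$ are independent and uniform. This polynomial has degree at most two in the digits.

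Put $Qf=m^{-1}\sum_i f(U_i')$, $A_m=Qh$ and $\sigma_m^2=\operatorname{Var}[A_m]$.

**Proposition 2.1.**

(a) *The degree-$d$ scramble is $(2^{d+1}-1)$-wise, and the trace scramble is 5-wise.*

(b) *Under a $q$-wise scramble, if $h\in\mathcal L^q$, the first $q$ moments of $A_m$ equal those under nested uniform scrambling.*

(c) *For fixed $d\ge1$, the first $E$ digits of one coordinate under the degree-$d$ scramble use $\sum_{a=1}^{d+1}\binom Ea$ random bits. After a set-up polynomial in $k$ and $E$, they can be generated for all $m$ points with at most $dm$ XORs of $E$-bit words.*

Part (c) is an instance of fast enumeration of low-degree polynomials, as in [4]. The limit theorems below concern the untruncated points (1).

### 2.3 Assumptions and a Preliminary Result

**Assumption 1.** *For a fixed $t$ and every $k\ge t$, the unscrambled points form a digital $(t,k,s)$-net in base 2.*

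This holds for the first $2^k$ points of a Sobol' sequence.

**Assumption 2.** *The budget $n=m_nr_n$ runs through an unbounded set of integers, with $m_n=2^{k_n}\to\infty$ and $r_n\ge1$.*

In contrast to [14], the number $r_n$ of randomizations may stay bounded.

**Assumption 3.** *The integrand $h$ is not constant, and for every $J\subseteq\{1,\dots,s\}$, the weak derivative $\partial^Jh$, taken once in each coordinate of $J$, is in $\mathcal L^2$.*

For nonempty $J$, let $g_J$ be the integral of $\partial^Jh$ over the coordinates outside $J$, and define the *interaction order*
$$
v=\max\{|J|:g_J\ne0\}.
$$
By (7) below, $v$ is the largest order of a nonzero ANOVA term of $h$. In particular, $v=1$ exactly when $h$ is *additive*, meaning a sum of functions of single coordinates.

**Lemma 2.2.** *Under Assumptions 1 and 3, every 2-wise scramble has*
$$
\sigma_m^2=\Theta\big(m^{-3}k^{v-1}\big)\qquad\text{as }k\to\infty. \tag{2}
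$$

This rate goes back to Owen [18]. We include a proof because we need the lower bound for every $t$.

The RQMC estimator $\widehat\mu_n$ is the average of $r_n$ independent copies of $A_{m_n}$. We seek conditions for
$$
\frac{\widehat\mu_n-\mu}{\sigma_{m_n}/\sqrt{r_n}}\Rightarrow\mathcal N(0,1)\qquad\text{as }n\to\infty. \tag{3}
$$

## 3 EXACT CONDITIONS FOR A CENTRAL LIMIT THEOREM

### 3.1 Degrees Two and Higher

Our first result places no restriction on the allocation $(m_n,r_n)$.

**Theorem 3.1.** *Suppose that Assumptions 1–3 hold and that the degree-$d$ scramble is used with $d\ge3$. Then CLT (3) holds, even when $r_n=1$.*

The case $d=\infty$ is included. When the coordinates interact, much less randomness is needed.

**Theorem 3.2.** *Suppose that Assumptions 1–3 hold and that any 4-wise scramble is used. If $h$ is not additive, then CLT (3) holds, even when $r_n=1$. If $h$ is additive, then (3) holds whenever $r_n\to\infty$.*

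Theorem 3.2 covers the quadratic and trace scrambles. Its distinction between the two kinds of integrand cannot be removed.

**Theorem 3.3.** *Suppose that Assumptions 1–3 hold, that $h$ is additive, and that the quadratic scramble is used. Then CLT (3) holds if and only if $r_n\to\infty$.*

The reason for the distinction is as follows. When $v\ge2$, the variance is shared among about $\log_2m$ of the independent functions $P_{j,\ell}$, and control of four moments of each one is enough. When $v=1$, a bounded number of these functions carry almost all of the variance, so each must produce a normal variable by itself. Limited independence does not in general imply this [5]. The next proposition shows that cubic polynomials nevertheless do.

**Proposition 3.4.** *Let $P$ be uniform among the polynomials of degree at most $d$ on $\mathbb F_2^\ell$, and let $w:\mathbb F_2^\ell\to\mathbb R$. Put $D=\sum_xw(x)(-1)^{P(x)}$, and let $D^*$ be the same sum with independent uniform signs. Write $|w|_2^2=\sum_xw(x)^2$ and $|w|_\infty=\max_x|w(x)|$. For each integer $p\ge2$, there is a constant $B_p$, depending only on $p$, such that*
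$$
|\mathbb E D^p|\le B_p|w|_2^p\qquad\text{if }d\ge2, \tag{4}
$$
$$
|\mathbb ED^p-\mathbb E(D^*)^p|\le B_p|w|_\infty^2|w|_2^{p-2}\qquad\text{if }d\ge3. \tag{5}
$$

### 3.2 Degree One

The linear scramble is 3-wise, so the next result shows that "4-wise" cannot be weakened to "3-wise" in Theorem 3.2.

**Theorem 3.5.** *Suppose that Assumptions 1–3 hold and that the degree-1 scramble is used. Then CLT (3) holds if and only if*
$$
\rho_n\equiv\frac{r_nk_n^{v-1}}{m_n}\to\infty. \tag{6}
$$
*Equivalently, (3) holds if and only if $n\cdot\operatorname{RMSE}[\widehat\mu_n]\to\infty$.*

Thus no allocation makes the linearly scrambled estimator satisfy (3) with an RMSE of $O(1/n)$. Together, the four theorems show that three is the least positive degree at which one randomization gives a CLT for every integrand in Assumption 3.

## 4 ASYMPTOTICALLY VALID CONFIDENCE INTERVALS

For $r_n\ge2$, let $\widehat\sigma_n^2$ be the sample variance of the $r_n$ copies of $A_{m_n}$. For $0<\gamma<1$, let $t_{r-1,\gamma}$ be the $(1+\gamma)/2$ quantile of Student's distribution with $r-1$ degrees of freedom, and put
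$$
I_n=\big[\widehat\mu_n\pm t_{r_n-1,\gamma}\,\widehat\sigma_n/\sqrt{r_n}\big].
$$
The following consequence of classical limit theory shows that estimating the variance requires no further condition.

**Proposition 4.1.** *For any RQMC method with unbiased independent replicates and $0<\sigma_{m_n}<\infty$, if $r_n\ge2$ and CLT (3) holds, then $\mathbb P(\mu\in I_n)\to\gamma$.*

Combining it with (2) and Theorems 3.1 and 3.2 gives our main practical conclusion.

**Corollary 1.** *Suppose that Assumptions 1–3 hold with $r_n=r\ge2$ fixed. If the cubic scramble is used, or if $h$ is not additive and any 4-wise scramble is used, then $I_n$ is an AVCI and*
$$
\operatorname{RMSE}[\widehat\mu_n]=\Theta\big(n^{-3/2}(\ln n)^{(v-1)/2}\big).
$$

## 5 ANALYSIS OF POWER-LAW ALLOCATIONS

Suppose that Assumptions 1–3 hold with $m_n=\Theta(n^c)$ for some $c\in(0,1]$, so $r_n=\Theta(n^{1-c})$. By (2), all of our scrambles have RMSE of order $n^{-c-1/2}(\ln n)^{(v-1)/2}$. They differ in which $c$ give a CLT, as Table 1 shows.

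| Scramble | Random bits | XORs | Integrand | CLT holds exactly when | Admissible $c$ |
|---|---|---|---|---|---|
| Linear | 528 | 1 | $v=1$ | $r_n/m_n\to\infty$ | $c<1/2$ |
| Linear | 528 | 1 | $v\ge2$ | (6) holds | $c\le1/2$ |
| Trace | 1,024 | 2 | $v\ge2$ | always | $c\le1$ |
| Quadratic | 5,488 | 2 | $v=1$ | $r_n\to\infty$ | $c<1$ |
| Quadratic | 5,488 | 2 | $v\ge2$ | always | $c\le1$ |
| Cubic | 41,448 | 3 | any $v$ | always | $c\le1$ |

Table 1. Summary of Section 3. Random bits are counted per coordinate for $E=32$ digits, and XORs per coordinate of a point after the set-up.

In the notation of [14], (2) says that $\alpha_*=3/2$ along powers of two. The CLT threshold $1/(2\alpha_*-1)=1/2$ obtained there is therefore sharp for the linear scramble. By Proposition 4.1, the AVCI threshold $1/3$ can be raised to $1/2$. At degree two and above, the threshold is $1$.

## 6 CONCLUSIONS

For smooth integrands, the CLT for a scrambled digital net does not depend on the full randomness of nested scrambling. Cubic polynomials always suffice in our setting, and for nonadditive integrands, so does a scramble with about twice as many random bits as the linear one. Normality has a cost: the error of each replicate is then of the order of $\sigma_m$, so the much faster convergence of medians of linearly scrambled estimates [21] is given up.

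Our results are asymptotic in fixed dimension, and we have not studied rates of convergence or run numerical experiments. The bounds used for Theorem 3.2 decay only as a power of $\ln m$, which suggests preferring the cubic scramble for nearly additive integrands. We leave open other bases and discontinuous integrands.

## A PROOFS

Constants $C$ and $c_0,c_1,\dots>0$ depend only on $h$, $s$ and $t$. A constant $C_L$ may also depend on an integer $L\ge1$. Statements involving $L$ are made for all $k$ beyond a threshold depending on $L$. We often drop the subscript $n$.

### A.1 Results of Section 2

**Proof of Proposition 2.1.** (a) The polynomials of degree at most $d$ form a Reed–Muller code. Every nonzero word of its dual has weight at least $2^{d+1}$, and the words of that weight are the indicators of the $(d+1)$-dimensional affine subspaces [11, Chapter 13]. This gives the first claim.

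For the trace scramble, a linear dependence among values requires a nonempty set of even size on which $x$ and $x^3$ both sum to zero. Size two is impossible. A set of size four with zero sum is $\{x,x+a,x+b,x+a+b\}$, and its cubes sum to $ab(a+b)\ne0$.

(b) Any $q$ points involve at most $q$ values of each $P_{j,\ell}$, so their joint law is the same as under nested scrambling.

(c) The number of coefficients is $\sum_{\ell\le E}\sum_{a\le d}\binom{\ell-1}a=\sum_{a=1}^{d+1}\binom Ea$. By (1), the word of $E$ scrambled digits is a polynomial $F(i)$ of degree at most $d$ in the $k$ bits of $i$. Its coefficients follow by Möbius inversion from its values at the indices of Hamming weight at most $d$; this is the set-up.

Write $F=F_0+i_kF_1$, where $F_0$ and $F_1$ have $k-1$ variables and degrees at most $d$ and $d-1$. Tabulate both, and add the tables. Constants need no XORs, so induction bounds the cost by $d2^{k-1}+(d-1)2^{k-1}+2^{k-1}=d2^k$. ■

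**Proof of Lemma 2.2.** A *level* is a nonzero vector $\boldsymbol\ell\in\{0,1,\dots\}^s$. Let $J$ be its support, $|\boldsymbol\ell|=\sum_j\ell_j$, and $\psi_{\boldsymbol\ell}(y)=\prod_{j\in J}(-1)^{y_{j,\ell_j}}$, where $y_{j,\ell}$ denotes a digit of $y$. The Haar expansion is $h-\mu=\sum_{\boldsymbol\ell}\beta_{\boldsymbol\ell}\psi_{\boldsymbol\ell}$, where $\beta_{\boldsymbol\ell}$ is a function on $[0,1]^J$ that is constant on the dyadic boxes with sides $2^{1-\ell_j}$. Integrating by parts in each coordinate of $J$ gives
$$
\beta_{\boldsymbol\ell}=(-1)^{|J|}2^{-|\boldsymbol\ell|-|J|}\,T_{\boldsymbol\ell}\,g_J. \tag{7}
$$
Here $T_{\boldsymbol\ell}$ replaces a function on each box by its average against the product of the triangular probability densities on the sides.

Jensen's inequality gives $\|T_{\boldsymbol\ell}g\|^2\le2^s\|g\|^2$. Let $g_J^L$ be the average of $g_J$ on dyadic cubes of side $2^{-L}$, so that $g_J^L\to g_J$ in $\mathcal L^2$. If $\ell_j>L$ for all $j\in J$, then $T_{\boldsymbol\ell}$ fixes $g_J^L$, and hence
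$$
\|T_{\boldsymbol\ell}g_J-g_J^L\|^2\le2^s\|g_J-g_J^L\|^2. \tag{8}
$$

Call $\xi_{j,a}$, for $j\in J$ and $a<\ell_j$, the *prefix forms* of $\boldsymbol\ell$, and let $K_{\boldsymbol\ell}$ be their common kernel. For $x=(x_j)_{j\in J}$ with $x_j\in\mathbb F_2^{\ell_j-1}$, let $I(x)$ be the set of indices at which they take the values $x$. It is empty or a coset of $K_{\boldsymbol\ell}$. Define
$$
N_{\boldsymbol\ell}(x)=\sum_{i\in I(x)}(-1)^{\sum_{j\in J}\xi_{j,\ell_j}(i)}.
$$
Set $\Gamma_{\boldsymbol\ell}=|K_{\boldsymbol\ell}|$ if $\sum_{j\in J}\xi_{j,\ell_j}$ vanishes on $K_{\boldsymbol\ell}$, and $\Gamma_{\boldsymbol\ell}=0$ otherwise. These are the usual gain coefficients [18, 22]. We have $N_{\boldsymbol\ell}(x)^2=\Gamma_{\boldsymbol\ell}|I(x)|$.

Write $\epsilon_{j,\ell}(x)=(-1)^{P_{j,\ell}(x)}$, and call the signs with a given $(j,\ell)$ a *block*. Let $\pi x$ be the scrambled image of the prefixes $x$. It is uniformly distributed and depends only on blocks $(j,a)$ with $j\in J$ and $a<\ell_j$. For any $\beta$ constant on the boxes of $\boldsymbol\ell$,
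$$
Q(\beta\psi_{\boldsymbol\ell})=\frac1m\sum_xN_{\boldsymbol\ell}(x)\,\beta(\pi x)\prod_{j\in J}\epsilon_{j,\ell_j}(x_j). \tag{9}
$$

The terms of (9) for distinct pairs $(\boldsymbol\ell,x)$ and $(\boldsymbol\ell',x')$ are orthogonal. Indeed, after possibly exchanging the pairs, some $j$ has $\ell_j>\ell_j'$, or $\ell_j=\ell'_j$ and $x_j\ne x_j'$. Condition on all blocks except $(j,\ell_j)$ and use pairwise independence. Since each $U_i'$ is uniform, $Q$ is an $\mathcal L^2$ contraction, so for any square-integrable Haar series,
$$
\mathbb E\Big[Q\Big(\sum_{\boldsymbol\ell}\beta_{\boldsymbol\ell}\psi_{\boldsymbol\ell}\Big)\Big]^2=\frac1m\sum_{\boldsymbol\ell}\Gamma_{\boldsymbol\ell}\|\beta_{\boldsymbol\ell}\|^2. \tag{10}
$$

We need three facts about the gains.

- **(G1)** If $|\boldsymbol\ell|\le k-t$, then $\Gamma_{\boldsymbol\ell}=0$.
- **(G2)** If $|\boldsymbol\ell|>k-t$, the prefix forms have rank at least $k-t-s$, so $\Gamma_{\boldsymbol\ell}\le|K_{\boldsymbol\ell}|\le2^{t+s}$.
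- **(G3)** For each nonempty $J$ and each $L$, at least $c_0k^{|J|-1}$ levels have support $J$, $\min_{j\in J}\ell_j>L$, $|\boldsymbol\ell|\le k+1$ and $\Gamma_{\boldsymbol\ell}\ge1$.

The first two follow directly from the net property. For (G3), take $\boldsymbol a$ with support $J$, $|\boldsymbol a|=k+1$ and $a_j>L+t$ on $J$. The $k+1$ forms $\xi_{j,\ell}$ with $\ell\le a_j$ satisfy a nontrivial linear relation. Let $\ell_j$ be the largest index of coordinate $j$ in this relation, or $0$ if there is none. The relation shows that $\Gamma_{\boldsymbol\ell}\ge1$, so $|\boldsymbol\ell|>k-t$. Thus $0\le a_j-\ell_j\le t$ for all $j$. There are of order $k^{|J|-1}$ choices of $\boldsymbol a$, and each level arises from at most $(t+1)^s$ of them. This proves (G3).

There are $O(p^{v-1})$ levels with $|\boldsymbol\ell|=p$ and $|J|\le v$. So (7), (10), (G1) and (G2) give the upper bound in (2). For the lower bound, fix $J$ with $|J|=v$ and $g_J\ne0$. By (8), there is an $L$ such that $\|T_{\boldsymbol\ell}g_J\|\ge\|g_J\|/2$ for all levels in (G3). Keep only those levels in (10). ■

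### A.2 Three Auxiliary Lemmas

Let $Z_k=(A_m-\mu)/\sigma_m$. Let $\Lambda$ be the set of levels with exactly $v$ nonzero entries, all larger than $L$, and with $k-t<|\boldsymbol\ell|\le k+L$. We approximate $Z_k$ by
$$
Z_{k,L}=\frac{(-1)^v}{\sigma_m}\sum_{\boldsymbol\ell\in\Lambda}2^{-|\boldsymbol\ell|-v}\,Q(g_J^L\psi_{\boldsymbol\ell}),\qquad \tau_{k,L}^2=\mathbb EZ_{k,L}^2. \tag{11}
$$
Let $\mathcal G_L$ be the finite $\sigma$-field generated by the blocks $(j,\ell)$ with $\ell\le L$. By (9),
$$
Z_{k,L}=\sum_{\boldsymbol\ell\in\Lambda}\sum_xa_{\boldsymbol\ell}(x)\prod_{j\in J}\epsilon_{j,\ell_j}(x_j),\qquad
a_{\boldsymbol\ell}(x)=\frac{(-1)^vN_{\boldsymbol\ell}(x)\,g_J^L(\pi x)}{2^{|\boldsymbol\ell|+v}\,m\sigma_m}. \tag{12}
$$
The coefficients in (12) are $\mathcal G_L$-measurable, and the signs are independent of $\mathcal G_L$.

**Lemma A.1.** *Under Assumptions 1 and 3, for a 2-wise scramble:*

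(a) *$\limsup_k\mathbb E(Z_k-Z_{k,L})^2\le\delta_L^2$, where $\delta_L\to0$ as $L\to\infty$. Hence $\limsup_k|\tau_{k,L}-1|\le\delta_L$.*

(b) *For $\boldsymbol\ell\in\Lambda$, the sum $\sum_xa_{\boldsymbol\ell}(x)^2$ is nonrandom and at most $Ck^{1-v}$. These sums add up to $\tau_{k,L}^2$, and $|a_{\boldsymbol\ell}(x)|\le C_Lm^{-1/2}$.*

**Proof.** (a) Apply (10) to the difference, and divide by (2). By (8), the levels in $\Lambda$ contribute at most $C\max_J\|g_J-g_J^L\|^2$. The levels with $|\boldsymbol\ell|>k+L$ contribute at most $C\sum_{a>L}(1+a)^s4^{-a}$.

Every other contributing level has $|\boldsymbol\ell|>k-t$, and has either $|J|<v$ or a nonzero entry at most $L$. If $v=1$, there is no such level for large $k$. If $v\ge2$, there are at most $C_Lp^{v-2}$ of them with $|\boldsymbol\ell|=p$, so they contribute at most $C_L/k$.

(b) When $sL\le k-t$, the scrambled net is equidistributed over the cubes of side $2^{-L}$. Therefore
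$$
\sum_xN_{\boldsymbol\ell}(x)^2g_J^L(\pi x)^2=\Gamma_{\boldsymbol\ell}\sum_ig_J^L(U_i')^2=m\,\Gamma_{\boldsymbol\ell}\|g_J^L\|^2.
$$
The claims now follow from (2), (10), (G2) and the boundedness of $g_J^L$. ■

We next record how the behavior of $Z_k$ decides (3). When $r_n\to\infty$, the Lindeberg condition reads
$$
\mathbb E\big[Z_{k_n}^2;\,|Z_{k_n}|>\varepsilon\sqrt{r_n}\big]\to0\qquad\text{for every }\varepsilon>0. \tag{13}
$$

**Lemma A.2.** *Parts (a)–(c) hold for any centered $Z_k$ of unit variance, and parts (d) and (e) hold in the setting of Lemma A.1.*

(a) *If $r_n\to\infty$, then (3) is equivalent to (13).*

(b) *If $r_n$ is constant, then (3) is equivalent to $Z_{k_n}\Rightarrow\mathcal N(0,1)$.*

(c) *If $Z_k\Rightarrow\mathcal N(0,1)$, then (3) holds for every allocation with $k_n\to\infty$.*

(d) *If (13) holds with $Z_{k_n,L}$ in place of $Z_{k_n}$ for all large $L$, then (13) holds.*

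(e) *If $\mathbb Ee^{\mathrm i\theta Z_{k,L}}-e^{-\theta^2\tau_{k,L}^2/2}\to0$ for all real $\theta$ and all large $L$, then $Z_k\Rightarrow\mathcal N(0,1)$.*

**Proof.** Part (a) is the Lindeberg–Feller theorem [3, Sections 27–28].

For (b), sufficiency is clear. Conversely, the $Z_k$ are tight, and under (3) the characteristic function $\phi$ of any subsequential limit satisfies $\phi(\theta)^r=e^{-r\theta^2/2}$. Continuity and $\phi(0)=1$ force $\phi(\theta)=e^{-\theta^2/2}$.

In (c), the $Z_k^2$ are uniformly integrable, because their means equal that of their limit in distribution. Every subsequence has a further one on which $r_n$ is constant or diverges, and then (b) or (a) applies.

For (d), use $(a+b)^2\mathbf 1\{|a+b|>2z\}\le4a^2\mathbf 1\{|a|>z\}+4b^2$ and Lemma A.1(a). For (e), use $|e^{\mathrm i\theta a}-e^{\mathrm i\theta b}|\le|\theta||a-b|$ and Lemma A.1(a). ■

The last lemma is the standard hypercontractive induction, applied to blocks as in [13].

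**Lemma A.3.** *Consider finitely many independent blocks, each consisting either of 4-wise independent uniform signs or of independent standard normals. Let $F=\sum_ea_e\prod_{\nu\in e}\epsilon_\nu$ have constant coefficients, where each set $e$ contains at most $v$ variables, all from different blocks. Then $\mathbb EF^4\le9^v(\sum_ea_e^2)^2$.*

**Proof.** Write $F=F_0+\sum_xF_x\epsilon_x$, where the $\epsilon_x$ form one block, and put $V=\sum_xF_x^2$. Given the other blocks, the fourth moment of $F$ is at most $F_0^4+6F_0^2V+3V^2\le(F_0^2+3V)^2$. Minkowski's inequality then gives
$$
(\mathbb EF^4)^{1/2}\le(\mathbb EF_0^4)^{1/2}+3\sum_x(\mathbb EF_x^4)^{1/2}.
$$
Induction on the number of blocks yields $(\mathbb EF^4)^{1/2}\le\sum_e3^{|e|}a_e^2$. ■

### A.3 Results of Sections 3 and 4

**Proof of Theorem 3.2.** By Lemmas A.1 and A.3, $\mathbb EZ_{k,L}^4\le9^v\tau_{k,L}^4$ is bounded in $k$. So Lemma A.2(d) and (a) give (3) whenever $r_n\to\infty$.

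Now let $v\ge2$. By Lemma A.2(c), it suffices to verify the hypothesis of Lemma A.2(e). Fix $L$ with $\delta_L<1/2$, and condition on an atom of $\mathcal G_L$. The coefficients in (12) are then constants.

*Step 1: replacing signs by normals.* For a block $b=(j,\ell)$, let $\iota_b$ be the sum of the squared coefficients of the terms that involve $b$. At most $C_Lk^{v-2}$ levels in $\Lambda$ have $\ell_j=\ell$. So Lemma A.1(b) gives $\iota_b\le C_L/k$, and $\sum_b\iota_b=v\tau_{k,L}^2$.

Replace the blocks, one at a time, by independent standard normals. When $b$ is replaced, the sum changes from $F_0+D$ to $F_0+\widetilde D$, where $D$ and $\widetilde D$ collect the terms that involve $b$. Given the other blocks, $D$ and $\widetilde D$ have the same first three moments. By Taylor's theorem and Lemma A.3, the characteristic function at $\theta$ changes by at most
$$
\frac{\theta^4}{24}\big(\mathbb ED^4+\mathbb E\widetilde D^4\big)\le\frac{9^v\theta^4}{12}\,\iota_b^2.
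$$
The total change is at most $C_L\theta^4/k$.

*Step 2: the Gaussian form.* The resulting sum is $\sum f(\nu_1,\dots,\nu_v)G_{\nu_1}\cdots G_{\nu_v}$. Here the $G_\nu$ are independent standard normals indexed by triples $\nu=(j,\ell,x_j)$, and $f$ is symmetric and vanishes when two arguments coincide. Its nonzero values are the $a_{\boldsymbol\ell}(x)/v!$.

For $1\le p<v$, view $f$ as a matrix $M$ whose rows are indexed by the first $p$ arguments and whose columns are indexed by the others. Write $|\cdot|_{\mathrm F}$ and $|\cdot|_{\mathrm{op}}$ for the Frobenius and operator norms. The theorem of Nualart and Peccati [16, Theorem 1] states that a sequence of such forms of fixed order, with variances tending to $\tau^2>0$, converges to $\mathcal N(0,\tau^2)$ if the contraction norms $|M^{\mathsf T}M|_{\mathrm F}$ tend to zero for each $p$.

Call the sum of the $\ell$'s in a tuple its *depth*. Let $M_{a,b}$ be the submatrix with rows of depth $a$ and columns of depth $b$. It vanishes unless $k-t<a+b\le k+L$. It involves at most $C_Lk^{p-1}k^{v-p-1}$ levels, so $|M_{a,b}|_{\mathrm F}^2\le C_L/k$ by Lemma A.1(b). For each of the $L+t$ possible values of $a+b$, these submatrices occupy disjoint rows and disjoint columns. Hence
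$$
|M|_{\mathrm{op}}\le(L+t)\max_{a,b}|M_{a,b}|_{\mathrm F}\le C_Lk^{-1/2}.
$$
Since $|M|_{\mathrm F}^2=\tau_{k,L}^2/v!$ is bounded, $|M^{\mathsf T}M|_{\mathrm F}\le|M|_{\mathrm{op}}|M|_{\mathrm F}\to0$. Apply the cited theorem along subsequences on which $\tau_{k,L}$ converges, and average over the atoms of $\mathcal G_L$. ■

**Proof of Proposition 3.4.** The constant coefficient of $P$ makes $D$ symmetric, so we may take $p$ even. Call a tuple $(x_1,\dots,x_p)$ *balanced* if $\sum_af(x_a)=0$ for every polynomial $f$ of degree at most $d$. Call it *paired* if each point occurs in it an even number of times. Paired tuples are balanced. The moments $\mathbb ED^p$ and $\mathbb E(D^*)^p$ are the sums of $\prod_aw(x_a)$ over the balanced and the paired tuples, respectively.

Associate with a tuple the linear code
$$
\mathcal C=\{(f(x_1),\dots,f(x_p)):f\text{ affine}\}\subseteq\mathbb F_2^p,\qquad\eta=\dim\mathcal C.
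$$
If the tuple is balanced and $d\ge2$, then $\mathcal C\subseteq\mathcal C^\perp$, so $\eta\le p/2$.

Fix such a code. After reordering positions, it has a generator matrix $[\mathrm{Id}\mid H]$. Self-orthogonality gives $HH^{\mathsf T}=\mathrm{Id}$, so $H$ has $\eta$ independent columns. There are thus two *disjoint* sets $S_1,S_2$ of $\eta$ positions, each of which determines a codeword.

Each of the $\ell$ coordinates of a tuple with code $\mathcal C$ is a codeword. So the tuple is determined by its entries on $S_1$, and also by its entries on $S_2$. Summing over these tuples, the Cauchy–Schwarz inequality gives
$$
\sum\prod_{a}|w(x_a)|\le|w|_\infty^{p-2\eta}\Big(\sum\prod_{a\in S_1}w(x_a)^2\Big)^{1/2}\Big(\sum\prod_{a\in S_2}w(x_a)^2\Big)^{1/2}\le|w|_\infty^{p-2\eta}|w|_2^{2\eta}. \tag{14}
$$
Since $|w|_\infty\le|w|_2$, this proves (4), with $B_p$ the number of subspaces of $\mathbb F_2^p$.

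Now let $d\ge3$, and suppose that a balanced tuple has $\eta=p/2$, so $\mathcal C=\mathcal C^\perp$. The componentwise product of any three codewords has even weight. Hence the product of any two lies in $\mathcal C^\perp=\mathcal C$. The indicator of a point of $\mathbb F_2^\ell$ is a product of affine functions, so its values on the tuple form a codeword, which has even weight. The tuple is therefore paired.

Thus every balanced tuple that is not paired has $p-2\eta\ge2$, and (14) gives (5). ■

**Proof of Theorem 3.1.** By Theorem 3.2, we may assume that $v=1$. Fix $L$ and condition on an atom of $\mathcal G_L$. Then (12) becomes
$$
Z_{k,L}=\sum_bD_b,\qquad D_b=\sum_xw_b(x)\epsilon_b(x), \tag{15}
$$
with at most $s(L+t)$ independent terms. Lemma A.1(b) gives $\sum_b|w_b|_2^2=\tau_{k,L}^2$ and $|w_b|_\infty\le C_Lm^{-1/2}$.

Let $Z^*_{k,L}$ be the same sum with independent signs. By (4) and (5), each moment of $Z_{k,L}$ differs from that of $Z_{k,L}^*$ by $o(1)$. The cumulants of $Z_{k,L}^*$ of any fixed order $p\ge3$ are $O(\max_b|w_b|_\infty^{p-2})$, so they tend to zero. The method of moments, along subsequences on which $\tau_{k,L}$ converges, verifies the hypothesis of Lemma A.2(e). Lemma A.2(c) completes the proof. ■

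**Proof of Theorem 3.3.** Sufficiency is part of Theorem 3.2. If $r_n\not\to\infty$, then $r_n$ is constant along a subsequence. By Lemma A.2(b), it suffices to show that no subsequence of $Z_k$ converges to $\mathcal N(0,1)$. We use (15), conditionally on $\mathcal G_L$, and compare eighth moments.

*Step 1: the excess of one block.* The quadratic scramble is 7-wise, so $D_b$ and $D_b^*$ share their first seven moments. By the description of minimum-weight dual words in the proof of Proposition 2.1, a balanced 8-tuple that is not paired lists the points of a three-dimensional affine subspace. Each such subspace has $8!$ orderings. It also has $8\cdot7\cdot6\cdot4=8!/30$ representations as $x+\operatorname{span}(z_1,z_2,z_3)$.

The weight $w_b$ is supported on the subspace $W$ of prefixes that occur in the net, and $2^{-t-s}m\le|W|\le m$ by (G2). Define the Gowers norm by
$$
\|w\|_{U^3}^8=|W|^{-4}\sum_{x,z_1,z_2,z_3\in W}\ \prod_{\omega\in\{0,1\}^3}w(x+\omega_1z_1+\omega_2z_2+\omega_3z_3).
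$$
At most $7|W|^3$ terms of this sum have linearly dependent $z_1,z_2,z_3$, and each has absolute value at most $C_Lm^{-4}$. Therefore
$$
\mathbb ED_b^8-\mathbb E(D_b^*)^8\ge30|W|^4\|w_b\|_{U^3}^8-C_L/m. \tag{16}
$$
We use the standard inequality $\|w\|_{U^3}\ge\big||W|^{-1}\sum_{x\in W}w(x)\chi(x)\big|$, valid for every character $\chi$ of $W$ [24, Section 11.1].

*Step 2: a block whose excess does not vanish.* Fix $j$ and $L_0$ with $g^{L_0}\ne0$, where $g=g_{\{j\}}$, and let $L\ge L_0$. By (G1) and (G3), there is a block $b=(j,\ell)$ with $k-t<\ell\le k+1$ whose gain $\Gamma$ is at least $1$. The form $\xi_{j,\ell}$ is then a linear function of the prefix. So $N(x)=\Gamma\chi_0(x)$ on $W$ for some character $\chi_0$, and by (2) and (12),
$$
w_b(x)=-\zeta\,\chi_0(x)\,g^L(\pi x)\qquad\text{with }\zeta\ge c_1m^{-1/2}.
$$

For $x$ uniform on $W$, the first $L$ digits of $x$ are uniform. Since $\pi$ acts bijectively on prefixes of each length, the conditional mean of $g^L(\pi x)$ given the first $L_0$ digits is $g^{L_0}(\pi x)$, whose $\mathcal L^2$ norm is $\|g^{L_0}\|$. By Parseval's identity, some character $\chi_1$ of those $L_0$ digits has correlation at least $2^{-L_0/2}\|g^{L_0}\|$ in absolute value with $g^L(\pi x)$. Taking $\chi=\chi_0\chi_1$ gives $\|w_b\|_{U^3}\ge c_2m^{-1/2}$. The first term on the right of (16) is thus at least some $c_3>0$ that depends on neither $L$ nor the atom.

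*Step 3: conclusion.* In the expansion of $(\sum_bD_b)^8$, the mixed terms involve only moments of order at most seven. Also, $\mathbb E(Z_{k,L}^*)^8\ge105\tau_{k,L}^8-C_L/m$. Summing (16) over the blocks and averaging over $\mathcal G_L$ gives
$$
\mathbb EZ_{k,L}^8\ge105\,\tau_{k,L}^8+c_3-C_L/m. \tag{17}
$$
On the other hand, the $D_b$ are conditionally independent and symmetric. So (4) and the multinomial expansion give $\mathbb EZ_{k,L}^{10}\le C\tau_{k,L}^{10}$, with $C$ independent of $L$.

By Lemma A.1(a), we can let $L=L_k\to\infty$ so slowly that these estimates apply, $C_{L_k}/m\to0$, and $\mathbb E(Z_k-Z_{k,L_k})^2\to0$. If a subsequence of $Z_k$ converged to $\mathcal N(0,1)$, so would the corresponding subsequence of $Z_{k,L_k}$. Its tenth moments are bounded, so its eighth moments would tend to $105$. This contradicts (17). ■

**Proof of Theorem 3.5.** By (2), $n^2\operatorname{RMSE}[\widehat\mu_n]^2=m^2r\sigma_m^2=\Theta(\rho_n)$, so the two stated conditions are equivalent.

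*Step 1: a sum of rare terms.* At degree one, $y_{j,\ell}(i)$ is a random constant plus a linear form $\lambda_{j,\ell}(i)$. These forms are independent, and $\lambda_{j,\ell}$ is uniform on $\xi_{j,\ell}+\operatorname{span}(\xi_{j,1},\dots,\xi_{j,\ell-1})$. They again define a $(t,k,s)$-net. Expanding $g_J^L$ in Walsh functions in (11) gives
$$
Z_{k,L}=\sum_S\pm b_S\mathbf 1_{\Omega_S},\qquad\Omega_S=\Big\{\sum_{(j,\ell)\in S}\lambda_{j,\ell}=0\Big\},\qquad|b_S|\le\frac C{m\sigma_m}\le C\sqrt{r/\rho_n}.
$$
The sum is over at most $C_Lk^{v-1}$ distinct sets $S$. Each consists of the pairs $(j,\ell_j)$ of a level $\boldsymbol\ell\in\Lambda$, together with some pairs $(j,\ell)$ having $\ell\le L$.

Given $\mathcal G_L$, the sum defining $\Omega_S$ is uniform on a coset of the span of the prefix forms of $\boldsymbol\ell$. So (G2) gives $\mathbb P(\Omega_S)\le C/m$.

We also need a bound for pairs; compare [23, Theorem 3]. If $\Omega_S$ and $\Omega_{S'}$ both occur with $S\ne S'$, then the forms indexed by the symmetric difference sum to zero. By the net property, this is impossible unless the symmetric difference contains a pair $(j,\ell)$ with $\ell>(k-t)/s$. Say that this pair lies in $S'$. Given all the other forms, $\Omega_S$ is determined, while $\Omega_{S'}$ has probability at most $2^{-\min(\ell-1,k-t)}\le Cm^{-1/s}$. Hence $\mathbb P(\Omega_S\cap\Omega_{S'})\le Cm^{-1-1/s}$.

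Let $R=\sum_S\mathbf 1_{\Omega_S}$. We have shown that
$$
\mathbb P(R\ge1)\le C_L\frac{k^{v-1}}m=C_L\frac{\rho_n}r,\qquad\mathbb E[R(R-1)]\le C_Lk^{2v-2}m^{-1-1/s}. \tag{18}
$$

*Step 2: sufficiency.* Suppose that $\rho_n\to\infty$, which forces $r_n\to\infty$. On $\{R\le1\}$, we have $|Z_{k,L}|\le C\sqrt{r/\rho_n}=o(\sqrt r)$. Moreover, by (18),
$$
\mathbb E[Z_{k,L}^2;R\ge2]\le\frac{Cm}{k^{v-1}}\,\mathbb E[R(R-1)]\le C_Lk^{v-1}m^{-1/s}\to0.
$$
So (13) holds for each $Z_{k,L}$, and Lemma A.2(d) and (a) give (3).

*Step 3: necessity.* Suppose that $\rho_n\le\bar\rho<\infty$ along a subsequence. We may assume that $r_n$ is constant or diverges along it.

If $r_n$ is constant, note that (18) gives $\mathbb P(Z_{k,L}\ne0)\to0$ for every $L$. Then $Z_k\to0$ in probability by Lemma A.1(a), and (3) fails.

If $r_n\to\infty$, fix $L$ with $\delta_L<1/2$. Since $Z_{k,L}=0$ on $\{R=0\}$, we have $\mathbb E[Z_k^2;R\ge1]\ge3/4$ for large $k$. But (18) gives
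$$
\mathbb E\big[Z_k^2;\,R\ge1,\ |Z_k|\le\varepsilon\sqrt r\big]\le C_L\bar\rho\,\varepsilon^2,
$$
which is at most $1/4$ for small $\varepsilon$. So (13) fails, and (3) fails by Lemma A.2(a). ■

**Proof of Proposition 4.1.** By passing to subsequences, assume that $r_n$ is constant or diverges. Let $Z^{(1)},\dots,Z^{(r)}$ be the standardized replicates.

If $r_n$ is constant, Lemma A.2(b) shows that they converge jointly to independent standard normals. The studentized mean then converges to Student's distribution by the continuous-mapping theorem.

If $r_n\to\infty$, then (13) holds by Lemma A.2(a). The average of $(Z^{(a)})^2\mathbf 1\{|Z^{(a)}|\le\varepsilon\sqrt r\}$ has variance at most $\varepsilon^2$. By (13), it differs from the average of $(Z^{(a)})^2$ by $o(1)$ in $\mathcal L^1$. As $\varepsilon$ is arbitrary, the latter average tends to $1$ in probability. The average of the $Z^{(a)}$ tends to $0$, so $\widehat\sigma_n/\sigma_{m_n}\to1$ in probability. Slutsky's theorem and the convergence of Student quantiles to normal quantiles complete the proof. ■
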